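# On Instance-Optimal Underranking in Group-Fair Ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feeds, search results and candidate lists are read through a moving window, so it is natural to require a fair share for each group in every $k$ consecutive ranks. Such quotas push some deserving items down. Gorantla, Deshpande and Louis measured this by *underranking*, the largest ratio of an item's new rank to its true rank, and bounded it for the worst input. Their bound does not say how much underranking a given list requires.

We settle the approximability of that problem with every quota met exactly. Minimizing underranking is NP-hard for seven disjoint groups. For any number of groups it has an efficient polynomial-time approximation scheme, which simultaneously keeps a $1-\epsilon$ fraction of the optimal discounted cumulative gain. We also show that, when items are plentiful, quotas on all windows cost only a universal constant more than quotas on prefixes. Every prefix-fair ranking can be made fair in all windows while each item's block number at most doubles, and the factor 2 is optimal.

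## 1 Introduction

A ranked list decides who is seen. When the scores behind it are biased, a common remedy is to re-rank so that each group receives a guaranteed share of the positions. The individuals who are moved down pay for this remedy, so their loss should be no larger than the quotas make necessary.

**Fairness in ranking.** Most work places quotas on prefixes of the list. Gorantla, Deshpande and Louis [GDL21] placed them on every $k$ consecutive ranks, and introduced underranking to measure the harm to individuals. For upper and lower shares $\alpha_l,\beta_l$, they showed that some input forces underranking $1/\min_l\min\{\alpha_l,1-\sum_{j\ne l}\beta_j\}$. Their algorithm attains this value when only disjoint blocks must be fair. For all windows, it approaches the value at the price of relaxing the quotas.

This guarantee is the same for every input. If each of $\ell$ groups may take twice an equal share, it is at least $\ell/2$, even for a list that is almost fair. Two questions remain. Can one compute the best trade-off between fairness, underranking and utility for a given list? And how much of the cost is due to the windows, as opposed to the quotas on who reaches the top?

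**Our contributions.** We answer both questions without relaxing any quota.

- Minimizing underranking is NP-hard for seven disjoint groups (Theorem 3.1). This separates windows from prefixes, where a greedy algorithm is optimal.
- For any number of groups, the entire trade-off between underranking and utility can be approximated within $1\pm\epsilon$ in time $f(\epsilon)$ times a fixed polynomial (Theorem 3.2). By Theorem 3.1, $f$ cannot be a polynomial unless P = NP.
- When items are plentiful, the price of window fairness over prefix fairness, measured in blocks, is exactly 2 (Theorem 3.3). This gives one ranking, computed without scores, that competes with every fair ranking at every depth (Corollary 3.4).

**Related work.** Prefix quotas have been studied for utility [ZBC+17, CSV18], for the worst-off individual [GB21], and for distance to a given ranking [CDKS22]. Ando and Yokoi [AY26] show that the greedy prefix-fair ranking dominates all others, which we use in Corollary 3.4. Gorantla, Mehrotra, Deshpande and Louis [GMDL23] treat quotas on disjoint blocks. The flow and matroid structure available for prefixes and blocks is lost when windows overlap. To our knowledge, neither hardness nor a constant-factor approximation was known for minimum underranking under exact window quotas.

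Our scheme uses several known ideas. Augmentation by bounded steps comes from $n$-fold integer programming [HOR13], where the Steinitz lemma is used to bound the steps [EHK18]. Breaking long cycles at cheap places is familiar from approximate matching [PS04]. The $n$-fold algorithms need a bounded number of linking constraints, whereas our problem has about $\log N$ of them even after rounding. Constant-factor statements like Theorem 3.3 are usually proved by doubling [CK06], which gives a larger constant here. Our tight example is in the spirit of the scheduling lower bound of [CvVW95].

## 2 Preliminaries

The items are $1,\dots,N$, and item $i$ has *true rank* $i$. They are partitioned into $\ell$ groups of sizes $N_1,\dots,N_\ell$. A *ranking* $\pi$ is a bijection from items to ranks. Let $S^\pi_l(t)$ be the number of items of group $l$ in its top $t$ ranks, and let $S^\pi(t)$ be the vector of these counts. Vectors are compared coordinatewise, and $x^+=\max(x,0)$.

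Fix a window length $k$ and integer quotas $0\le a_l\le b_l\le k$ with $\sum_l a_l\le k\le\sum_l b_l$. In the notation of [GDL21], $a_l=\lceil\beta_lk\rceil$ and $b_l=\lfloor\alpha_lk\rfloor$. *Block* $j$ consists of ranks $(j-1)k+1,\dots,jk$. Fairness is required in the top $n=mk\le N$ ranks, for an integer $m\ge1$.

**Definition 2.1 (Group fairness).** A ranking with counts $S$ is *window-fair* if
$$a\le S(t)-S(t-k)\le b \tag{1}$$
for all $k\le t\le n$. It is *prefix-fair* if $ja\le S(jk)\le jb$ for all $j\le m$. The first property implies the second.

**Definition 2.2 (Underranking and utility).** The *underranking* of $\pi$ is $\max_i\pi(i)/i$. Its minimum over window-fair rankings is $\gamma^*$. The *utility* of $\pi$ is $U(\pi)=\sum_iu_i\theta(\pi(i))$, for rational scores $u_1\ge\dots\ge u_N\ge0$ and a rational discount $\theta$. We assume that $\theta$ is nonincreasing, that it vanishes after rank $n$, and that $t\theta(t)$ is nondecreasing on $[1,n]$.

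Reciprocal rank satisfies these assumptions, and so does discounted cumulative gain, to any desired precision.

The next lemma lets us specify a ranking at only a few depths. Call $T\subseteq\{0,\dots,N\}$ *closed* if it contains $0,k,n,N$ and contains $t-k$ for every $t\in T\cap[k,n]$.

**Lemma 2.3 (Interpolation).** Let $T$ be closed. Let $S:T\to\mathbb Z^\ell$ be nondecreasing, with $S(0)=0$, $S_l(N)=N_l$ and $\sum_lS_l(t)=t$. Suppose (1) holds on $T\cap[k,n]$. Then a window-fair ranking with these counts on $T$ can be computed in polynomial time. The order within each group can be prescribed. So can the arrangement of the groups in the first block, subject to $S$.

*Proof.* Assign groups to the segments $(t,t']$ between consecutive elements of $T$, from left to right. Segments in the first block or after rank $n$ may be arranged arbitrarily.

Let $k\le t<t'\le n$. Closure gives $t'-k\le t$, so the ranks $(t-k,t'-k]$ are already filled. Copy their pattern to $(t,t']$. Then replace groups that occur too often by groups that occur too rarely, until the segment has counts $S(t')-S(t)$.

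Each group is either only removed or only inserted. So, as the end of the window moves from $t$ to $t'$, the group's count changes monotonically. It obeys the quotas at both ends, and hence throughout. ∎

**Lemma 2.4.** An integer vector $x$ with $ja\le x\le jb$ and total $jk$ is a sum of $j$ integer vectors between $a$ and $b$, each of total $k$.

*Proof.* List the $jk$ units group by group and deal them cyclically into $j$ piles. Each pile receives $\lfloor x_l/j\rfloor$ or $\lceil x_l/j\rceil$ units of group $l$. ∎

Thus a window-fair ranking exists exactly when some integer vector $x$ of total $n$ satisfies $ma_l\le x_l\le\min(mb_l,N_l)$, and one is then easy to find. We assume from now on that one exists.

## 3 The Optimal Trade-off between Underranking and Group Fairness

We begin by showing that the exact optimum is hard to compute.

**Theorem 3.1 (Lower bound).** Deciding whether $\gamma^*\le\gamma$ is NP-complete, even for $\ell=7$ and $n=N$. Hence there is no fully polynomial-time approximation scheme for $\gamma^*$ unless P = NP.

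*Proof.* Membership in NP is clear. The second claim follows from the first because $\gamma^*$ is a ratio of two integers in $[1,N]$.

We reduce from Monotone 3-SAT, which is NP-complete [Gol78]. Each clause has three literals, possibly repeated, which are all positive or all negative. Steps 1–3 encode a formula using six groups and *demands* of the form $S_l(t)\ge r$. Step 4 turns the demands into an underranking bound.

*Step 1: the construction.* Let there be $v$ variables and $c$ clauses, of which the first $c_+$ are the positive ones. Put $X=3c+2$ and $Y=4v+4$. We place rectangles in the integer grid, each labelled by one of five groups $A,B,C_1,C_2,C_3$.

- Variable $i$ has two copies of $[1,X]\times\{4i\}$ labelled $A$, and the rectangle $[1,3c_++1]\times[4i-1,4i]$ labelled $B$.
- Clause $j$, on variables $i_1\le i_2\le i_3$, has the rectangle $[3j-1,3j-2+p]\times[4i_p-1,Y]$ labelled $C_p$, for $p=1,2,3$.
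- The *guards* are three copies of $[1,X]\times\{Y\}$ labelled $A$, and the rectangles $\{1\}\times[4i-2,4i]$ labelled $C_p$, for all $i$ and $p$.

Rectangles with the same label have equal or disjoint column ranges.

The *ramp* of a rectangle $[x_1,x_2]\times[y_1,y_2]$ of height $\eta=y_2-y_1+1$ is the following function of $(x,y)$. It is $0$ for $x<x_1$, it is $\eta$ for $x>x_2$, and otherwise it is $\min\{\eta,(y-y_1)^+\}$. Let $R_l$ be the sum of the ramps labelled $l$, and let $a_l$ be the total height of these rectangles. Let $M$ be the sum of the five numbers $a_l$.

The window length is $\kappa=(X+1)M$. There are $s=(Y+2)\kappa$ items, and all ranks are subject to the quotas. Each of the five groups has $(Y+2)a_l$ items and lower quota $a_l$. The remaining items form a sixth group $Z$, with lower quota $\kappa-M-5$. The upper quota is $a_l+1$ for $B,C_1,C_2,C_3$, and it is $\kappa$ for $A$ and $Z$.

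For the five groups, put
$$h_l(x,y)=S_l(y\kappa+xM)-ya_l\qquad(0\le x\le X+1,\ 0\le y\le Y+1).$$
The *rise* of a function at $(x,y)$ is its value at $(x,y+1)$ minus its value at $(x,y)$. For windows ending at multiples of $M$, the quotas say exactly this:

> (∗) Every $h_l$ rises by at least 0. Each of $h_B,h_{C_1},h_{C_2},h_{C_3}$ rises by at most 1. The five rises sum to at most 5.

Call $e_l=h_l-R_l$ the *excess* of $l$. We demand $e_l\ge0$ on $[1,X]\times[1,Y+1]$. We also cap the total excess at certain cells.

- The cap is 0 at $(X,Y)$ and at every $(1,4i-2)$.
- The cap is 1 at the *test cell* of literal $p$ of clause $j$. This cell is in column $3j-2+p$. Its row is $4i_p-1$ if the clause is positive, and $4i_p$ if it is negative.

Since the six counts sum to $t$, a cap is a demand on $Z$. All demands are at depths greater than $\kappa$, and none exceeds the size of its group.

*Step 2: a feasible ranking gives a satisfying assignment.* Positive excess of $l$ at the corner $(x_1,y_2)$ of a rectangle labelled $l$ spreads to the whole rectangle. It spreads to larger $x$ because $h_l$ is nondecreasing in $x$, while $R_l$ is constant along each row of the rectangle. It spreads to smaller $y$ because $R_l$ rises by at least 1 there and $h_l$ rises by at most 1. The latter bound fails only for $A$, whose rectangles have height 1.

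At $(1,4i)$ the rises of the $R_l$ sum to 6. By (∗), some $h_l$ rises by less than $R_l$ does. That $R_l$ then has positive rise, and $e_l(1,4i)>e_l(1,4i+1)\ge0$. The group is not a $C_p$, because the excess would spread along a guard to $(1,4i-2)$. So $A$ or $B$ has positive excess throughout its rectangle for variable $i$. Set the variable true if $A$ does, and false otherwise.

The rises of the $R_l$ also sum to 6 at $(3j-1,Y)$. Excess of $A$ there would spread to $(X,Y)$, so some $C_p$ has positive excess, which reaches the test cell of literal $p$. If that literal were false, then $B$ (for a positive clause) or $A$ (for a negative clause) would also have excess in this cell. That would violate the cap, so every clause is satisfied.

*Step 3: a satisfying assignment gives a feasible ranking.* Choose one $A$-rectangle of each true variable and the $B$-rectangle of each false variable. In each clause, choose the rectangle of one true literal. Let $h_l$ be $R_l$ plus the indicators of the chosen rectangles labelled $l$.

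Each $h_l$ is nondecreasing in $x$, from $0$ to $a_l$. This defines counts at all multiples of $M$, with $Z$ taking the remainder. The counts of $Z$ are nondecreasing, since a whole block contains only $M$ other items.

Choosing a rectangle moves its rises from rows $[y_1,y_2]$ to rows $[y_1-1,y_2-1]$. So all rises are nonnegative, and $B$ and each $C_p$ rise by at most 1. In rows $y<Y$, the groups $A$ and $B$ together rise by at most 2. In row $Y$, group $A$ rises by at most 3, group $B$ does not rise, and at most two of the $C_p$ rise. Thus (∗) holds.

No chosen rectangle covers a cell of cap 0. A chosen variable rectangle covers a test cell only if its literal is false. The chosen rectangle of literal $p'$ covers the test cell of literal $p$ of the same clause only if $p'\ge p$ and $i_{p'}=i_p$, and then literal $p$ is true. So all caps hold, and Lemma 2.3 supplies the ranking.

*Step 4: from demands to underranking.* Express each demand $S_l(t)\ge r$ by giving the first $r$ items of group $l$ a deadline of at most $t$. The default deadline is $s$. Call these $s$ items *old*.

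Add a seventh group $W$ of $s^2$ items, and set
$$k=(s+1)\kappa,\qquad a_W=b_W=s\kappa,\qquad n=N=s^2+s,\qquad\gamma=1+1/s.$$
The other quotas are unchanged. Old items with deadline $d$ receive distinct true ranks in $[sd,sd+s-1]$, and $W$ receives all other true ranks. Put $\chi(j)=\lfloor\gamma j\rfloor=j+\lfloor j/s\rfloor$. The values $\chi(1),\dots,\chi(s^2)$ are all the ranks except those of the form $(s+1)u-1$.

Given a feasible ranking of the old items, place its $u$th item at rank $(s+1)u-1$, and place the $j$th item of $W$ at rank $\chi(j)$. Every window then holds $\kappa$ consecutive old items, so the result is window-fair. The $j$th item of $W$ has true rank at least $j$, and $(s+1)u-1<\chi(sd)$ when $u\le d$. So the underranking is at most $\gamma$.

Conversely, take a window-fair ranking with underranking at most $\gamma$. Since $a_W=b_W$, the positions of $W$ repeat with period $k$. Any $\kappa$ consecutive old items are the old items of some window, so the old items form a window-fair ranking.

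The first $s\kappa$ true ranks belong to $W$. Hence the top $\chi(j)$ ranks hold at least $j$ items of $W$ for $j\le s\kappa$, and by periodicity for all $j\le s^2$. An old item with deadline $d<s$ and true rank $j$ is therefore among the first $\chi(j)-j=d$ old items. The deadline $s$ is met trivially. ∎

The main result shows that one can nevertheless come arbitrarily close to the optimum. We state it for general deadlines. Underranking at most $\gamma$ is the case $d_i=\min(N,\lfloor\gamma i\rfloor)$.

**Theorem 3.2 (Trade-off 1).** Given $\epsilon\in(0,1]$ and integer deadlines $d_1\le\dots\le d_N\le N$, Algorithm 1 outputs a window-fair ranking $\pi$ with the following property. For every window-fair $\sigma$ with $\sigma(i)\le d_i$ for all $i$,

1. $\pi(i)\le(1+\epsilon)d_i$ for all $i$, and
2. $U(\pi)\ge(1-\epsilon)U(\sigma)$.

The algorithm is deterministic and runs in time $f(\epsilon)$ times a fixed polynomial in the input size, for arbitrary $k$, $\ell$ and quotas.

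Trying the at most $N^2$ possible values of $\gamma^*$ gives a window-fair ranking with underranking at most $(1+\epsilon)\gamma^*$.

The second trade-off compares windows with prefixes. We say that items are *plentiful* if $N_l\ge mb_l$ for every $l$. The guarantees of [GDL21] are stated in this regime.

**Theorem 3.3 (Trade-off 2).** Suppose items are plentiful.

1. From any prefix-fair ranking $\tau$ one can compute in polynomial time a window-fair ranking $\pi$ that has the same first block and satisfies $\lceil\pi(i)/k\rceil\le2\lceil\tau(i)/k\rceil$ for every item $i$.
2. For every $\eta<2$ and every $j_0$, there is an instance with a prefix-fair true ranking in which every window-fair ranking moves some item from a block $j$ to a block numbered more than $\eta j+j_0$.

**Corollary 3.4.** If items are plentiful, one can compute in polynomial time, without scores, a window-fair ranking $\pi$ with the following property. For every prefix-fair $\sigma$ and all $i,t$, the top $\min(4t,2t+2k)$ ranks of $\pi$ contain at least as many of the items $1,\dots,i$ as the top $t$ ranks of $\sigma$. In particular, $\pi$ has underranking at most $4\gamma^*$.

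**Algorithm 1.** The terms and parameters are defined in Section 3.1.

1. Let the plan $S$ consist of the counts of any window-fair ranking at the checkpoints.
2. Repeat the following $\lceil2N^2\ln(4LMN^2)\rceil$ times.
   - For each move, consider the groups for which it is legal. Shortlist the $gr$ with the largest gain, or all of them if there are fewer.
   - For each set of at most $g$ shortlisted (group, move) pairs, apply the moves to $S$ and keep only the core values. Find the best plan with these core values, if one exists.
   - Replace $S$ by the best plan found.
3. Convert $S$ into a ranking by Lemma 3.5.

**Overview of Algorithm 1 and proof outline.** We record the counts only at checkpoints spaced by factors of about $1+\epsilon$. Deep in the list, these can be block boundaries, and the constraints form a flow problem. At the very top, sorting is optimal. In between lies a *core* with a bounded number of checkpoints, where windows overlap.

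We show that local search on the core succeeds. The difference between the current solution and an optimal one splits into cycles. A cycle may cross the core many times, but it can be broken near the top of the list at little cost. The Steinitz lemma then groups the pieces into feasible steps, each of which changes the core in a bounded number of groups.

### 3.1 Proof of Theorem 3.2

Put $L=\lceil2/\epsilon\rceil$, $\rho=1+1/L$ and $H=k\min(L,m)$. Let $J$ be the set generated from 1 by $t\mapsto\min(k,\lceil\rho t\rceil)$. Let $w$ be its largest element with $w-1\le k/L$. The set $T$ of *checkpoints* consists of 0 and three parts.

- The *front* is $\{t\in J:t<w\}$.
- The *core* is $\{yk+t:t\in J,\ t\ge w,\ 0\le y<H/k\}$. It runs from $w$ to $H$.
- The *tail* consists of the points after $H$ generated by $t\mapsto\min(n,k\lfloor\rho t/k\rfloor)$ until $n$ is reached, and then by $t\mapsto\min(N,\lceil\rho t\rceil)$.

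The core has $q=O(L^2\log L)$ points, and $r=|T|=O(q+L\log N)$.

Let $\hat t$ be the first checkpoint that is at least $t$. Then $\hat t\le\rho t$ for every rank $t$. For $t\in(yk,yk+w]$ inside the core, this holds because $w-1\le k/L$. Elsewhere it is immediate from the construction.

A *plan* is an integer array $S_l(t)$, $t\in T$, with the following properties.

- **(P1)** Each $S_l$ is nondecreasing, with $S_l(0)=0$ and $S_l(N)=N_l$.
- **(P2)** Condition (1) holds at core points $t\ge k$. Also, $ja\le S(t')-S(t)\le jb$ for consecutive checkpoints $H\le t<t'=t+jk\le n$.
- **(P3)** $\sum_lS_l(t)=t$ for all $t\in T$.

In a *weak plan*, (P3) is relaxed to $\sum_lS_l(t)\le t$ on the front. Only (P3) links different groups.

Scale $u$ and $\theta$ to integers, and put $M=1+\theta(1)\sum_iu_i$. Let $V_l(s)$ be the total score of the best $s$ items of group $l$. Let $D_l(t)$ be the number of its items with deadline at most $t$. For a checkpoint $t>0$ with successor $t'$, define
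$$\phi_{l,t}(s)=(\theta(t)-\theta(t'))V_l(s)-M\cdot\mathbf 1[t\ge w]\cdot(D_l(t)-s)^+,$$
where $\theta(t')=0$ if $t=N$. We call the subtracted term the *penalty*. Each $\phi_{l,t}$ is concave. On the front it is also nonnegative and nondecreasing. Plans are compared by
$$\Phi(S)=\sum_{l,t}\phi_{l,t}(S_l(t)).$$

**Lemma 3.5.**

1. Every weak plan can be turned into a plan with the same core values and no smaller $\Phi$.
2. The best plan with given core values can be found in polynomial time.
3. Every plan $S$ yields a window-fair ranking $\pi$. If $\Phi(S)\ge0$ and some ranking meets the deadlines, then $\pi(i)\le\rho d_i$ for all $i$, and $U(\pi)\ge\Phi(S)$.
4. If $\sigma$ is window-fair and meets the deadlines, its counts form a plan $S^*$ without penalty, and $\Phi(S^*)\ge U(\sigma)/\rho$.

*Proof.* (1) Take the best $S_l(w)$ items of each group $l$, sort these $w$ items by true rank, and use the resulting counts on the front. At a front checkpoint $t$, the old counts selected at most $t$ of these items. The new counts select the best $t$.

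(2) The front is found by sorting. The tail is a flow problem. Group $l$ has a path that starts with supply $S_l(H)$, carries $S_l(t)$ past checkpoint $t$ with concave profit $\phi_{l,t}$, and ends with demand $N_l$. Each pair of consecutive checkpoints $H\le t<t'$ supplies $t'-t$ units. These enter the paths through arcs bounded as in (P1) and (P2). All flow values are at most $N$, so minimum-cost flow finds an integral optimum.

(3) Sort the front. Add counts at all multiples of $k$ in $[H,n]$ by Lemma 2.4, which gives a closed set of depths. Apply Lemma 2.3 with each group in true order and the top $w$ items sorted.

If $\Phi(S)\ge0$, the choice of $M$ rules out any penalty. An item with $d_i\ge w$ then has rank at most $\hat d_i\le\rho d_i$. An item with $d_i<w$ is in the sorted top $w$, so its rank is at most $i$. Moreover $i\le d_i$, because some ranking places items $1,\dots,i$ in its top $d_i$ ranks. Finally, summation by parts gives
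$$U(\pi)\ge\sum_iu_i\theta(\widehat{\pi(i)})\ge\Phi(S).$$

(4) There is no penalty, since $S^*_l(t)\ge D_l(t)$. Summation by parts gives $\Phi(S^*)\ge\sum_iu_i\theta(\widehat{\sigma(i)})$. Since $n\in T$ and $t\theta(t)$ is nondecreasing on $[1,n]$, we have $\theta(\hat t)\ge\theta(t)/\rho$ for all $t$. ∎

An *atom* is a vector $\pm\mathbf 1_I$, with $I\subseteq T\setminus\{0,N\}$, to be added to the counts of one group. It is of one of two kinds.

- In an *outer* atom, $I$ is a run of consecutive front checkpoints or of consecutive tail checkpoints.
- In an *inner* atom, $I$ is a nonempty subset of the core together with up to two attached runs. If $w\in I$, a front run ending just before $w$ may be attached. If $H\in I$, a tail run starting just after $H$ may be attached.

There are at most $2^{q+1}r^2$ inner vectors. Put $g=6L(12Lq+1)^q$. A *move* is a sum of at most $g$ inner vectors. It is *legal* for group $l$ if adding it to $S_l$ preserves (P1) and (P2). Its *gain* is the resulting change in $\Phi$.

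We use the Steinitz lemma in the form of [GS80]: vectors in $\mathbb R^q$ that have norm at most 1 and sum to zero can be ordered so that every partial sum has norm at most $q$. This holds for every norm.

**Lemma 3.6.** Let $S$ be a plan, and let $S^*$ be a plan without penalty. There are at most $2N^2$ multisets of atoms, called *bundles*, and a *credit* for each of their atoms, such that:

1. each bundle has at most $g$ inner atoms and at most $gr/2$ atoms in all, and adding it to $S$ gives a weak plan;
2. adding any part of a bundle to $S$ preserves (P1) and (P2), and changes $\Phi$ by at least the total credit of that part;
3. the total credit of all bundles is at least $(1-1/L)\Phi(S^*)-\Phi(S)$.

*Proof.* *Atoms.* Put $Z=S^*-S$. Write $Z_l$ as the sum, over $j\ge1$, of the vectors $\mathbf 1_{\{Z_l\ge j\}}$ and $-\mathbf 1_{\{Z_l\le-j\}}$. Split each level set into atoms: its core part with the maximal attached runs, and its remaining maximal runs. There are at most $\|Z\|_1\le2N^2$ atoms.

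Consider two checkpoints $t,t'$ that are consecutive or are compared in (P2). The splitting never puts them in two different atoms of one level set. So each atom of group $l$ changes the difference $S_l(t')-S_l(t)$ either not at all or in the direction of $Z_l(t')-Z_l(t)$. After adding any subset of the atoms, this difference lies between its values in $S$ and $S^*$. Hence (P1) and (P2) are preserved.

Where $Z_l(t)\ne0$, define the slope
$$\omega_{l,t}=\frac{\phi_{l,t}(S^*_l(t))-\phi_{l,t}(S_l(t))}{Z_l(t)}.$$
The credit of an atom $\delta$ of group $l$ is $\sum_t\omega_{l,t}\delta(t)$. The credits sum to $\Phi(S^*)-\Phi(S)$. Any subset of the atoms moves each entry of $S$ part of the way to $S^*$. By concavity, it changes $\Phi$ by at least its credit.

*Cycles.* A *front gap* is a pair of consecutive checkpoints in $[0,w]$. A *tail gap* is such a pair in $[H,N]$. Form a directed multigraph whose vertices are these gaps and one extra vertex $\star$. It has at most $r$ vertices.

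Among these gaps, an atom steps up at most once and steps down at most once. Represent it by an arc from the gap where it steps up to the gap where it steps down, using $\star$ for a missing end. Since $\sum_lZ_l=0$, every gap has equal in-degree and out-degree, and hence so does $\star$. Partition the arcs into simple directed cycles.

In a cycle that does not consist only of front gaps, a *visit* is a maximal subpath on front gaps, possibly a single vertex. It is entered by a negative inner atom and left by a positive inner atom. On the front, these two atoms and those inside the visit sum to zero, because their steps at front gaps cancel and they vanish at 0.

*Cutting.* To *cut* a visit, delete the positive atoms inside it, delete the front run of the atom that leaves it, and break the cycle just before that atom. The shortened atom gets its credit from the same formula as before.

Subsets of the atoms still preserve (P1) and (P2). Indeed, a shortened atom is unchanged from $w$ onward, and its only step at a front gap is an upward step into $w$. That gap is constrained only by monotonicity. The concavity bound also still applies. This proves property 2 for any bundles that we form.

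Slopes on the front are nonnegative, so each cut loses a nonnegative amount of credit. Cutting every visit would lose at most
$$\sum_l\ \sum_{t\text{ in the front}}\bigl(\phi_{l,t}(S^*_l(t))-\phi_{l,t}(S_l(t))\bigr)^+\le\Phi(S^*).$$
Along each cycle, divide the visits into consecutive batches of $L$, with fewer than $L$ left over. Cut the cheapest visit in each batch. The total loss is at most $\Phi(S^*)/L$, which gives property 3.

Call the resulting pieces, together with the uncut cycles, *clusters*. A cluster has at most $r$ atoms and at most $3L-3$ uncut visits. Every inner atom enters a visit, leaves a visit, or is incident to $\star$. So a cluster has at most $2(3L-3)+2+2\le6L$ inner atoms.

Consider the sum of a cluster over all groups. It is zero on the tail, because its steps at tail gaps cancel and it vanishes at $N$. It is nonpositive on the front, because uncut visits contribute zero and cut visits keep only negative entries. On the core it is an integer vector in $[-6L,6L]^q$.

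*Bundles.* Cutting does not affect the core, so the core vectors of all clusters sum to zero. Take any zero-sum family of more than $(12Lq+1)^q$ of them. In a Steinitz order, two partial sums coincide, so the family splits into two smaller zero-sum families.

Repeating this, we partition the clusters into zero-sum families of at most $(12Lq+1)^q$ clusters each. The atoms of each family form a bundle, and property 1 follows. ∎

**Lemma 3.7.** Let $S^*$ be a plan without penalty, and put $\Gamma=(1-1/L)\Phi(S^*)-\Phi(S)$. If $\Gamma>0$, one iteration of Algorithm 1 increases $\Phi$ by at least $\Gamma/(2N^2)$.

*Proof.* Take a bundle of credit at least $\Gamma/(2N^2)$. For each group $l$ that has inner atoms in it, let $\delta_l$ be their sum. There are at most $g$ such groups, and $\delta_l$ is a legal move for $l$.

Suppose $l$ is not shortlisted for $\delta_l$. Then the shortlist has $gr$ groups, each with gain at least that of $l$. The bundle touches at most $gr/2$ groups, and $r\ge2$. So we can transfer $\delta_l$ to a shortlisted group that the bundle does not touch and that has received no other move. The outer atoms stay with $l$.

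These transfers leave the sums over groups unchanged. By Lemma 3.6(2), applied separately to the inner and outer atoms of each such $l$, the result is a weak plan that gains at least the credit of the bundle. Its core values arise from at most $g$ shortlisted pairs. The claim now follows from Lemma 3.5(1) and (2). ∎

*Proof of Theorem 3.2.* Take $S^*$ from Lemma 3.5(4). Initially $\Gamma\le2MN^2$. The value $\Phi$ never decreases, because the empty set of moves is allowed. By Lemma 3.7, we end with $\Gamma<1/L$. Since $L\Gamma$ is an integer, $\Gamma\le0$. Therefore
$$\Phi(S)\ge\frac{1-1/L}{1+1/L}\,U(\sigma)\ge(1-\epsilon)U(\sigma)\ge0,$$
and Lemma 3.5(3) gives both guarantees.

There are at most $(2^{q+1}r^2+1)^g$ moves, so an iteration solves at most $f_1(\epsilon)(\log 2N)^{O(g^2)}$ flow problems. Since $(\ln x)^c\le c^cx$ for $x\ge1$, this number is at most $f_2(\epsilon)N$. The number of iterations is polynomial. ∎

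### 3.2 Proof of Theorem 3.3 and Corollary 3.4

Each block has $F=k-\sum_la_l$ *free* places, of which group $l$ may take at most $c_l=b_l-a_l$. Put $G(j)=S^\tau(jk)$ for $j\le m$. Extend $G$ formally to $j\le2m$ by adding $G(1)$ at each further step. Let $X_l(j)=G_l(j)-ja_l$. Then
$$0\le X_l(j)\le jc_l,\qquad\sum_lX_l(j)=jF,\qquad X_l(j')\ge X_l(j)-a_l(j'-j)\quad(j'\ge j).\tag{2}$$

To keep the first block and reach $G_l(j)$ items by block $2j$, group $l$ needs at least
$$E_l(t)=\max\Bigl\{X_l(1),\ \max_{1\le j\le m}\bigl[X_l(j)-ja_l-c_l(2j-t)^+\bigr]\Bigr\}$$
free places in the first $t\ge1$ blocks. Put $E_l(0)=0$. We have $E_l(1)=X_l(1)$, and all increments of $E_l$ lie in $[0,c_l]$. The key point is that these needs never exceed the supply.

**Lemma 3.8.** $\sum_lE_l(t)\le tF$ for $1\le t\le2m$.

*Proof.* The case $t=1$ is clear, so let $t\ge2$. We bound $E_l(t)$ by a weighted sum of values of $X_l$, using the same weights for all groups. Define $\psi$ on $[0,\infty)$, one unit interval at a time, by
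$$\psi(p)=\frac t{1+p}\quad(0\le p\le1),\qquad\psi(p)=\frac12\int_{p-1}^p\psi\quad(p>1).$$
This function is positive. It is also decreasing: it jumps down at 1, and afterwards its derivative $(\psi(p)-\psi(p-1))/2$ stays negative. It decays geometrically, since $\psi(p)\le\psi(p-1)/2$.

For $p\ge1$ we have
$$\int_p^\infty\psi=\int_{p-1}^p(x-p+1)\psi(x)\,dx,\tag{3}$$
because both sides have derivative $-\psi(p)$ and tend to zero. In particular, $\int_0^\infty\psi=\int_0^1(1+x)\psi(x)\,dx=t$.

For $2\le j\le t$, let $p_j=\max\{p:\psi(p)\ge j\}$. We claim that $\int_{p_2}^\infty\psi\ge1$. If $p_2\ge1$, this follows from (3). Otherwise $t\in\{2,3\}$, and the integral is $t-t\ln(t/2)>1$.

Next we show that
$$E_l(t)\le X_l(1)+\int_0^{p_2}X_l(\lfloor\psi(p)\rfloor)\,dp.\tag{4}$$
In the definition of $E_l(t)$, the term $j=1$ is at most $X_l(1)$, and the terms $j\ge t$ are nonpositive. So let $2\le j<t$, and put $\mu=\min(1,p_j)=\min(1,t/j-1)$. Since $c_l\ge X_l(j)/j$, the $j$th term is at most $\mu X_l(j)-ja_l$.

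On the interval $I=[p_j-\mu,p_j]\subseteq[0,p_2]$, the last inequality in (2) gives $X_l(\lfloor\psi\rfloor)\ge X_l(j)-a_l(\psi-j)$. It therefore suffices to show $\int_I(\psi-j)\le j$.

- If $\mu=1$, then $\int_I\psi=2\lim_{p\downarrow p_j}\psi(p)\le2j$.
- If $\mu<1$, then $t/j<2$, and $\int_I(\psi-j)=t\ln(t/j)-t+j\le j$.

This proves (4). Summing over $l$ gives $\sum_lE_l(t)\le F\bigl(1+\int_0^{p_2}\psi\bigr)\le tF$. ∎

*Proof of Theorem 3.3(1).* Start by giving group $l$ exactly $E_l(t)-E_l(t-1)$ free places in block $t$, for $t\le2m$.

While some block uses more than $F$ free places, consider the first such block. An earlier block uses fewer than $F$, since the first $t$ blocks use at most $tF$ in total. Some group has more places in the overfull block than in this earlier one. Move one of its places to the earlier block. All allocations stay in $[0,c_l]$, and the bound $tF$ is preserved. The total overflow decreases, so the process ends.

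Now fill each block to exactly $F$ free places, which is possible because $\sum_lc_l\ge F$. Add the $a_l$ mandatory places of each group. The resulting counts $S(tk)$ obey the quotas in each block, and satisfy $S(k)=G(1)$ and $S(2jk)\ge G(j)$ for $j\le m$.

Since items are plentiful, $S_l(n)\le N_l$. Apply Lemma 2.3 to the first $m$ blocks, copying the first block of $\tau$ and ordering each group as in $\tau$. List the remaining items after rank $n$ in the order of $\tau$.

Consider the top $jk$ items of $\tau$. If $2j\le m$, they all lie in the first $2j$ blocks. If $j\le m<2j$, at most $(2j-m)k$ of them are missing from the top $n$, and these come immediately afterwards. If $j>m$, they all have rank at most $n+jk\le2jk$. ∎

*Proof of Theorem 3.3(2).* Fix $\eta'$ with $\max(\eta,1)<\eta'<2$, and an integer $L\ge4/(2-\eta')$. For a parameter $t$, define
$$s_p=\frac{tL}{L+p}\quad(1\le p\le L),\qquad s_p=\frac1{2L}\sum_{i=p-L}^{p-1}s_i\quad(p>L).$$
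This sequence decreases strictly and decays geometrically. Put $x_p=(L+p)(s_p-s_{p+1})$ for $p\le L$, and $x_p=s_{p-L}$ for $p>L$.

Let $A=\sum_{p\le L}s_p$ and $B=\sum_{p\le L}ps_p/L$. Then $A+B=Lt$ and $B>Lt/4$. Summing the recurrence gives $\sum_{p>L}s_p=B$. Summation by parts gives $\sum_{p\le L}px_p/L=2B-A/L$. Hence
$$\sum_{p\le L}\frac pLx_p+\sum_{p>L}(x_p-\eta's_p)=Lt+(2-\eta')B-\frac AL>Lt.\tag{5}$$

All terms are rational multiples of $t$. Choose $P>L$ so that the strict inequality survives truncation to $p\le P$. Choose a positive integer $Q$ so that $Qx_p/s_p$ is an integer for $p\le L$. Choose an integer $t$ so that each $s_p$ with $p\le P$ is an integer and satisfies $\eta s_p+j_0\le\eta's_p$. Finally, put $m=2t$ and take $k$ sufficiently large.

There are groups $0,1,\dots,P$, with the following quotas.

- For $1\le p\le L$: $a_p=0$ and $b_p=Qx_p/s_p$.
- For $p>L$: $a_p=Q$ and $b_p=k$.
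- For the filler group: $a_0=k-QP$ and $b_0=k$.

Thus $F=QL$. For $j\le m$, the first $j$ blocks of the true ranking contain
$$G_p(j)=\max\{ja_p,\ Qx_p\mathbf 1[j\ge s_p]\}$$
items of each group $p\ge1$. Group 0 fills the other places, which is possible for large $k$. After rank $n$, append enough items to make them plentiful.

To check prefix fairness, it remains to verify the lower quota of group 0. This says $\Delta(j)\le Lj$, where $\Delta(j)=Q^{-1}\sum_{p\ge1}(G_p(j)-ja_p)$. The function $\Delta$ increases only at the points $s_p$, and truncation only lowers it. Without truncation, for $p>L$,
$$\Delta(s_p)=\sum_{i=p-L}^{p-1}(s_i-s_p)=Ls_p.$$
For $p\le L$, we have $\Delta(s_p)-\Delta(s_{p+1})=x_p-p(s_p-s_{p+1})=L(s_p-s_{p+1})$, so again $\Delta(s_p)=Ls_p$. The true ranking is therefore prefix-fair.

Suppose a window-fair ranking contradicts the claim. Then it has at least $Qx_p$ items of group $p$ by block $\lfloor\eta's_p\rfloor$. We count the free places that it uses in its first $t$ blocks.

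- For $p>L$, we have $\eta's_p\le t$, so group $p$ uses at least $Q(x_p-\eta's_p)$.
- For $1\le p\le L$, we have $t\le2s_p\le m$, so group $p$ uses at least $Qx_p-b_p(2s_p-t)=Qpx_p/L$.

By (5), the total exceeds the $QLt$ free places available, a contradiction. ∎

*Proof of Corollary 3.4.* We use [AY26, Propositions 4 and 6]. These show that the greedy algorithm finds nested sets $B_1\subset\dots\subset B_m$, where $B_j$ has $jk$ items and counts between $ja$ and $jb$. Among all such sets, $B_j$ contains the most items of $[i]=\{1,\dots,i\}$, simultaneously for every $i$.

Put $B_0=\emptyset$ and $B_{m+1}=[N]$. Let $\tau$ list the sets $B_{j+1}\setminus B_j$ in turn, each in true order. For $|B_j|<t\le|B_{j+1}|$, its top $t$ ranks contain
$$\min\{|B_{j+1}\cap[i]|,\ |B_j\cap[i]|+t-jk\}$$
items of $[i]$. Both terms are upper bounds on the same count for any prefix-fair $\sigma$.

Apply Theorem 3.3(1) to $\tau$. The first block is unchanged, and every other item $x$ has $\pi(x)\le2\tau(x)+2k\le4\tau(x)$. This proves the first claim. For the second, take an optimal $\sigma$ and $t=\min(N,\lfloor\gamma^*i\rfloor)$. ∎

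## 4 Conclusion

For disjoint groups and exact quotas on every window, minimum underranking is NP-hard but can be approximated arbitrarily well, together with utility. When items are plentiful, large underranking is always already forced by the prefix quotas, since windows add only a constant factor.

The underranking guarantee also covers the case in which the true ranking is disputed. Given several candidate rankings, give each item the deadline $\gamma$ times its best candidate rank, and renumber the items by deadline.

Our results are theoretical and have limits. The function $f$ in Theorem 3.2 is doubly exponential in a power of $1/\epsilon$, so Corollary 3.4 is the algorithm to use in practice. We assume that the fair part of the list is a whole number of blocks, and we do not treat overlapping groups. With two groups, the quotas and deadlines are difference constraints on one sequence of counts, so the problem is solvable exactly. Its exact complexity for three to six groups remains open.
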